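# Distribution of Orientation Selectivity at and beyond the Spatial Instability of Symmetric Networks of Stochastic Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Orientation selectivity can arise in recurrent networks whose wiring ignores the preferred orientations of their inputs. The linear theory of its distribution presupposes a stable uniform state. Here we determine what happens when local excitation makes that state unstable. We consider stochastic binary neurons on a large two-dimensional sheet, with symmetric, balanced Mexican-hat coupling and independent random input preferences. Responses are averaged over infinite time. The neuron density $n$ then tends to infinity, with inputs of order $n^{-1/3}$ and coupling within order $n^{-2/3}$ of the instability.

We prove that there is an explicit threshold, which can lie on either side of the linear stability boundary. Below it, a linear theory with a self-consistent gain is asymptotically exact neuron by neuron. Selectivity follows a Rice distribution, and the network turns its salt-and-pepper input into an orientation map with pinwheel density $\pi$. Above the threshold, except possibly at countably many couplings, the input freezes a pattern of stripes or hexagonally arranged spots into the response. We find the law of the response to each stimulus and show that tuning curves cease to be cosines. At a fixed coupling beyond the instability, vanishing input tuning still produces output tuning of order one, provided it is large compared with $n^{-1/2}$.

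## Introduction

Neurons in the primary visual cortex differ widely in their selectivity for orientation, and species differ in how preferred orientations are laid out. Rodents have a salt-and-pepper arrangement. Carnivores and primates have smooth maps, with close to $\pi$ pinwheels per squared column spacing [1]. Classical models amplify weakly tuned input through connections between similarly tuned neurons [2], but selectivity also emerges without such connections [3].

Sadeh and Rotter [4] computed its distribution in networks of the latter kind. Linearizing about the uniform state, they obtained a Rice law and attributed its width to the quenched randomness of the input preferred orientations (POs). Their simulations agreed with this prediction for many spatial profiles, once the linearized gain was replaced by a gain measured at finite modulation. The agreement ended when excitation was much more local than inhibition. Activity then formed bumps, and output POs clustered and lost their relation to input POs. They identified the stability of the linearized dynamics as the condition for their theory to apply.

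Does linear processing really end at the stability boundary, and what replaces it? Linearization cannot decide this. Near the boundary a whole ring of spatial modes is strongly amplified, so that the nonlinearity, the temporal correlations and the quenched input all contribute at the same order. We answer both questions in this critical regime for a reversible network of binary neurons (Theorems 1 and 2), and add a result for fixed supercritical coupling (Theorem 3). The model keeps the input of [4] and a distance-dependent net coupling. It does not include integrate-and-fire dynamics or random directed wiring.

Several earlier ideas enter. Without the random input, our variational problem is the Hartree free energy of Brazovskii [5, 6], extended to hexagons in [7]. The prediction that fluctuations displace such an instability and make it discontinuous is theirs. Our subject is the time-averaged response to a frozen random input. The pinning of patterns by random fields goes back to [8], and has been studied in a solvable many-component model [9].

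Band-pass filtered noise is an established model of orientation maps [10], and its pinwheel density is known [11, 12]. Maps generated by Mexican-hat interactions and random inhomogeneities were simulated in [13]. Another line of work obtains the observed density from development under long-range interactions [1, 14]. Here the narrow filter and the Gaussian statistics are derived from the stationary state of a nonlinear network with fixed synapses.

## Methods

### Network Model

We place $N=nL^2$ neurons on a square grid, with an odd number of sites per side, on a torus of side $L\ge1$. Neuron $i$ has position $x_i$ and state $\sigma_i=\pm1$. At rate one it redraws its state with mean $\tanh(\sum_{j\ne i}W_{ij}\sigma_j+h_i)$. A stimulus of orientation $\theta$ gives the input

$$h_i=h_0+m\cos2(\theta-\theta_i),$$

where the POs $\theta_i$ are independent and uniform on $[0,\pi)$.

The matrix $W$ multiplies each plane wave $e^{ik\cdot x}$ of the first Brillouin zone by $\gamma w(|k|)$, where $\gamma>0$. We assume that:

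- $w$ is continuous, nonnegative, and decays faster than any power;
- $w(0)=0$, so that excitation and inhibition balance;
- $w$ has the unique maximum $w(1)=1$, near which it is $C^2$ with $w''(1)<0$.

A difference of two Gaussians of equal weight, with narrower excitation, is an example after a choice of units. The preferred wavelength is $2\pi$.

The stationary law is proportional to $\exp(\frac12\sigma\cdot W\sigma+h\cdot\sigma)$. An overbar denotes its expectation, which equals the long-time average, and $\operatorname{Cov}$ denotes its covariance. The symbol $\mathbb E$ also averages over the POs. Spatial averages are written $\langle\cdot\rangle$, with norms $\|\cdot\|_p$. Under $\mathbb E$, all neurons and all stimulus orientations are equivalent.

The tuning curve and its F2 component are

$$R_i(\theta)=\overline{\sigma_i},\qquad z_i=\frac2\pi\int_0^\pi R_i(\theta)e^{2i\theta}\,d\theta .$$

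Let $\mathcal H$ be the mean square, over $\theta$ and the POs, of what remains of $R_i$ after removal of its F0 and F2 components. Thus $\mathcal H$ measures the departure from cosine tuning.

The **critical regime** is the limit $n\to\infty$ with

$$\delta=\bigl(n\sqrt{2|w''(1)|}\bigr)^{-1/3},\quad \gamma^{-1}=1-a\delta^2,\quad m=b\delta,\quad h_0=\beta\delta,\quad L\delta\to\infty, \tag{1}$$

for fixed $a,\beta\in\mathbb R$ and $b>0$. It is assumed throughout, except in Theorem 3. We write

$$\xi_i=b\cos2(\theta-\theta_i),\qquad s_i=\beta+\xi_i,\qquad \mu_2=\mathbb Es_i^2=\beta^2+b^2/2,\qquad \mu_4=\mathbb Es_i^4 .$$

### Linearized Rate Equations

For untuned input, the rate equation $\dot R=-R+\tanh(WR+h_0)$ has a uniform fixed point. It is linearly stable for $a<\beta^2$ and unstable for $a>\beta^2$. A linear theory with gain $\zeta$ predicts

$$R^{\rm lin}=h_0+(1-\zeta W)^{-1}\zeta\,(h-h_0),\qquad \zeta=\frac1{\gamma(1+r\delta^2)}, \tag{2}$$

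where $r>0$ parametrizes the gain. Define

$$\Lambda_k=\frac{1/w(|k|)-1}{\gamma\delta^2},\qquad G_r=(\Lambda+r)^{-1},\qquad v_r=\delta^{-2}G_r\xi,\qquad \mathcal N=N\delta^4\asymp L^2\delta .$$

These operators act on the range of $W$, and $G_r$ is zero on its complement. Substitution gives $R^{\rm lin}/\delta=s+v_r+o(1)$ in mean square.

Near the unit circle, $\Lambda_k\sim|w''(1)|(|k|-1)^2/(2\delta^2)$, and the spacing of wave vectors is $o(\delta)$. Riemann summation gives, locally uniformly in $r$,

$$\mathcal N^{-1}\operatorname{tr}G_r\to r^{-1/2},\qquad \mathcal N^{-1}\operatorname{tr}G_r^2\to\tfrac12r^{-3/2}. \tag{3}$$

As measures in $k$, both sums become uniform on the unit circle, with convergence of all moments. Their mass at distance more than $\kappa\le1$ from the circle is $O(\delta/\kappa)$.

Each coefficient of the linear form $(v_r)_i$ in the variables $\xi_j$ is $O(\delta^2)$. By Lindeberg's theorem, $v_r$ converges locally in law, and in moments, to $\sqrt{Q(r)}\,\psi$, where

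$$Q(r)=\frac{b^2}{4r^{3/2}} .$$

Here $\psi$ is *Berry's wave*, the centered stationary Gaussian field whose spectral measure is the uniform probability on the unit circle.

### The Self-Consistent Gain

The gain is selected by a competition between diffuse activity of power $D$ and a periodic pattern of power $S$. Put

$$f(r)=\sqrt r-\frac{b^2}{4\sqrt r},\qquad \Phi(D)=\sup_{r>0}\Bigl(f(r)-\frac{rD}2\Bigr).$$

For $D>0$ the supremum is attained where $D=D(r):=r^{-1/2}+Q(r)$. Further, let

$$\begin{aligned}\Gamma(S)&=\max_{S_1+S_2+S_3=S,\ S_p\ge0}\Bigl(\tfrac18\sum_pS_p^2+|\beta|\sqrt{2S_1S_2S_3}\Bigr)\\&=\max\Bigl\{\frac{S^2}8,\ \frac{S^2}{24}+\sqrt2|\beta|\Bigl(\frac S3\Bigr)^{3/2}\Bigr\}.\end{aligned} \tag{4}$$

For the second equality, put $t=S_1S_2+S_1S_3+S_2S_3\in[0,S^2/3]$. The inequality $3S\,S_1S_2S_3\le t^2$ bounds the objective by an affine function of $t$. It is an equality only when two of the $S_p$ vanish or all three agree. Note that $\Gamma(S)/S$ increases strictly from zero.

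The two branches correspond to stripes and hexagons,

$$\sqrt{2S}\cos(k_1\cdot x),\qquad -\operatorname{sgn}(\beta)\sqrt{2S/3}\,\sum_{p=1}^3\cos(k_p\cdot x),$$

with unit vectors $k_p$ summing to zero. A *crystal of power $S$* is any rotation and translation of the pattern that attains (4). It satisfies $\langle X^4/12+\beta X^3/3\rangle=S^2/4-\Gamma(S)$.

With $M=D+S$, define

$$U(D,S)=\frac{M^2}4+\frac{\mu_2M}2-\Gamma(S),\qquad e(D,S)=\Phi(D)-\frac{aM}2+U(D,S),\qquad e_*=\min_{D,S\ge0}e. \tag{5}$$

**Lemma 1.** *Every minimizer has $D=D(r)$ with $r=M+\mu_2-a$. There is a finite $a_c=a_c(b,\beta)$ with the following properties.*

1. *For $a<a_c$, the minimizer is unique and has $S=0$.*
2. *For $a>a_c$, all minimizers have $S>0$, and $S$ stays bounded away from zero as $a\downarrow a_c$. The minimizer is unique except for at most countably many $a$, and only one branch of (4) is active at it.*
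3. *We have $a_c(b,0)>b^2/2$, whereas $a_c(b,\beta)<\beta^2$ for sufficiently large $|\beta|$.*

*Proof.* The function $e$ is coercive and $\Phi(0)=\infty$. Since $\Phi'=-r/2$, stationarity in $D$ gives the first claim. Hence $S=r+a-\mu_2-D(r)$. This expression increases with $r$ and has a single zero $r_0$, which solves the strictly convex problem restricted to $S=0$. Call the restricted minimum $e_0$.

The function $e_*$ is concave in $a$. Wherever it is differentiable, every minimizer satisfies $e_*'=-(r+a-\mu_2)/2$, so the minimizer is unique. The same formula with $r_0\le r$ gives $e_0'$. Thus $e_*-e_0$ is nonincreasing. If a minimizer has $S>0$, using it as a competitor shows that $e_*<e_0$ for all larger $a$.

Set $a_c=\inf\{a:e_*<e_0\}$. For very negative $a$ we have $e(D,S)>e(D,0)$ whenever $S>0$. For large $a$ we have $e_0\ge-a^2/4-O(a)$ and $e(1,2a)\le-a^2/2+O(a)$. So $a_c$ is finite.

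At a minimizer with $S>0$, the inequality $e(D,S)\le e(D,0)$ gives $\Gamma(S)/S+S/4\ge r_0/2$. This bounds $S$ below. A minimum cannot lie at the concave kink of $-\Gamma$.

If $\beta=0$ and $S>0$, stationarity in $S$ gives $S=2r$, so $a-\mu_2\ge\min_r(r+D(r))>0$. Finally, fix $a-\beta^2=-1$ and let $|\beta|\to\infty$. Then $e_0$ is constant and $e_*\to-\infty$. ∎

### The Recurrent Field

Let $\varphi$ be $W\sigma$ plus an independent centered Gaussian vector of covariance $W$ (the Hubbard–Stratonovich transformation). Given $\varphi$, the states are independent with means $\tanh(\varphi_i+h_i)$. On the range of $W$, the density of $\varphi$ is proportional to

$$e^{-\varphi\cdot W^{-1}\varphi/2}\prod_i\cosh(\varphi_i+h_i).$$

Therefore $u=\varphi/\delta$ has $\langle u\rangle=0$ and density proportional to $e^{-\mathcal NH}$, where

$$H(u)=\tfrac12\langle u(\Lambda-a)u\rangle-\lambda\delta^{-2}\langle\xi u\rangle+g\Bigl\langle V(u+s)-\frac{\mu_4}{12}\Bigr\rangle,\qquad \lambda=g=1,$$

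and $V(t)=\delta^{-4}\bigl((\delta t)^2/2-\log\cosh\delta t\bigr)$. We use the elementary bounds

$$0\le V''(t)\le t^2,\qquad V(t)\ge c\min(t^4,t^2/\delta^2),\qquad V(t)=(1+O(\delta^2t^2))\,t^4/12. \tag{6}$$

To extract expectations we let $\lambda$ and $g$ vary near one. In (5), this replaces $b$ by $\lambda b$ in $f$, and $U$ by $gU$. Set

$$\mathcal Z=\int e^{-\mathcal NH}du\Big/\int e^{-\mathcal N\langle u(\Lambda+1)u\rangle/2}du .$$

### Free Energy for Frozen Inputs

**Proposition 2.** *As a random variable in the POs, $-\mathcal N^{-1}\log\mathcal Z\to e_*-1$ in $L^1$.*

*Proof of the upper bound.* Take a minimizer $(D(r),S)$ and a crystal $X$ of power $S$. Move its wave vectors by $O(1/L)$ to fit the torus, keeping their sum zero in the hexagonal case. Then $\langle X\Lambda X\rangle\to0$.

In the Gibbs variational principle, use the Gaussian trial law with mean $\lambda v_r+X$ and covariance $G_r/\mathcal N$ relative to $\langle\cdot\,\cdot\rangle$. By (3), $u_i-X_i$ converges in moments to a Gaussian of variance $D$, independent of $s_i$. Since $V(t)\le t^4/12$,

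$$\limsup\mathbb E\bigl[-\mathcal N^{-1}\log\mathcal Z\bigr]\le f(r)-1+\frac{rS}2-\frac{(a+r)M}2+gU=e_*-1 .$$

*Proof of the lower bound.* We bound $H$ below by one of a small family of quadratic forms, and then integrate each form.

Fix $\varepsilon>0$. We shall choose integers $q$, $J$ and $\nu$, in that order and each sufficiently large, before letting $n\to\infty$. Put $\kappa=\delta^{5/8}$ and $T=\log(1/\delta)$. Let $\eta$ be a radial Schwartz probability density with Fourier transform supported in the unit disc, and let $\eta_t=t^{-2}\eta(\cdot/t)$. Fields of bounded spectrum are identified with trigonometric polynomials. Grid and continuum averages of their products then agree for large $n$.

**Step 1: regular fields.** Let $\mathbb G$ be the Gaussian law with mean $\lambda v_1$ and covariance $G_1/\mathcal N$. By (6), the measure whose total mass is $\mathcal Z$ is bounded by

$$\exp\Bigl(\mathcal N\bigl[\Xi+C-\tfrac g2\langle V(u+s)\rangle\bigr]\Bigr)\,d\mathbb G,\qquad \Xi=\tfrac12\lambda^2\delta^{-4}\langle\xi G_1\xi\rangle . \tag{7}$$

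By (3), $\Xi$ converges in $L^2$ to a constant.

Let $\Pi$ project onto the annulus $||k|-1|\le\kappa$. Call $u$ *regular* if

$$\langle V(u+s)\rangle\le B,\qquad (1-\Pi)u=u'+u'',\qquad \|u'\|_4\le\delta^{1/8},\quad\|u''\|_2\le B\delta/\kappa .$$

The mean of $\|(1-\Pi)u\|_4^4$ over $\mathbb G$ and the POs is $O(\delta^2/\kappa^2)$. So, with high probability, the set where this norm is at most $\delta^{1/8}$ has $\mathbb G$-measure at least $1/2$.

By Gaussian isoperimetry [15], adding all fields $d$ with $\langle d(\Lambda+1)d\rangle\le B'$ to this set leaves out measure at most $e^{-B'\mathcal N/2}$. Off the annulus, $\Lambda\ge c\kappa^2/\delta^2$. Hence, for a large fixed $B$, irregular fields contribute at most $e^{-\mathcal Ne_*}$ to $\mathcal Z$. The estimates below are uniform over regular fields, with high probability in the POs.

**Step 2: restriction to the ring.** We construct $y$, with spectrum in $||k|-1|\le2\kappa$, such that $\|y-u\|_2=o(1)$, $\|y\|_4\le C$, and

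$$\Bigl\langle V(u+s)-\frac{\mu_4}{12}\Bigr\rangle\ge\Bigl\langle\frac{y^4}{12}+\frac{\beta y^3}3+\frac{\mu_2y^2}2\Bigr\rangle-o(1). \tag{8}$$

Let $u_0=\Pi u$, $\omega(x)=\kappa^2(1+\kappa|x|)^{-3}$ and $\mathcal E=u_0^2*\omega$. Write $u_0=u_0*K$, where $\widehat K$ is a smooth cutoff to the annulus at scale $\kappa$. Plancherel's identity gives $\int K^2/\omega\le C/\kappa$, so $u_0^2\le C\mathcal E/\kappa$ by Cauchy–Schwarz. Set

$$\chi=(1+\mathcal E/T)^{-1/2}*\eta_{1/\kappa},\qquad y=\chi u_0 .$$

Since $\mathcal E(x)\le(1+\kappa|x-x'|)^3\mathcal E(x')$, we have $\chi^2\le CT/\mathcal E$. Therefore $\|y\|_\infty^2\le CT/\kappa$.

By (6) and regularity, $u_0$ is the sum of a field bounded in $L^4$ and a field that is $o(1)$ in $L^2$. Applying a fixed smooth Fourier cutoff transfers this decomposition from the grid to the continuum. Consequently

$$\|u_0-y\|_2^2\le\langle(1-\chi)u_0^2\rangle\le C\langle\mathcal E\min(1,\mathcal E/T)\rangle=o(1).$$

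Convexity gives

$$V(u+s)\ge V(y+s)+V'(y+s)\bigl[(1-\chi)u_0+u'+u''\bigr].$$

The first correction is nonnegative where $|y|\ge|s|$, and is bounded by $C|u_0-y|$ elsewhere. The second has average $o(1)\|y+s\|_4^3$. The third has absolute average at most

$$\|y+s\|_\infty\|y+s\|_4^2\|u''\|_2\le C\sqrt T\,\delta^{1/16}\|y+s\|_4^2 .$$

Since $\delta\|y\|_\infty\to0$, it follows that $\|y\|_4\le C$ and $\langle V(u+s)\rangle\ge\langle(y+s)^4\rangle/12-o(1)$.

For $p\le4$, the projection of $s^p-\mathbb Es^p$ onto $|k|\le4$ has expected fourth moment $O(n^{-2})$. Expanding $(y+s)^4$ and applying Hölder's inequality proves (8).

**Step 3: interaction of directions.** Divide the circle into $6J\nu$ equal cells. Deleting every $\nu$-th cell leaves $6J$ separated arcs, and there are $\nu$ possible offsets.

Fourier projections onto half-planes are bounded on $L^6$ of the torus, uniformly in direction [16, Theorem 8.7.2]. The same then holds for the cones over cells. Interpolation with $L^2$ orthogonality gives $\sum_{\rm cells}\|y_{\rm cell}\|_4^8\le C\|y\|_4^8$. For some offset, the retained part $y'$ therefore satisfies

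$$\|y-y'\|_4\le CJ\nu^{-1/8}. \tag{9}$$

Group the arcs into $J$ *sectors*, each consisting of six arcs related by rotations through $60^\circ$. In each sector choose three arcs $p$ that are $120^\circ$ apart, and let $y_p$ be the corresponding complex components. Put

$$I_p=2|y_p|^2,\qquad Y_j=\sum_{p\in j}2\operatorname{Re}y_p,\qquad\text{so that}\quad y'=\sum_jY_j .$$

A nonzero sum of two unit vectors determines the pair, as in Zygmund's $L^4$ argument [17]. Three unit vectors sum to zero only at mutual angles of $120^\circ$. By compactness, the resulting orthogonality relations between separated arcs persist when $\kappa$ is small. Thus

$$\langle y'^4\rangle=\frac32\sum_p\langle I_p^2\rangle+3\sum_{p\ne p'}\langle I_pI_{p'}\rangle,\qquad |\langle y'^3\rangle|\le3\sqrt2\sum_j\Bigl\langle\prod_{p\in j}I_p^{1/2}\Bigr\rangle . \tag{10}$$

In particular, $\sum_p\|I_p\|_2^2\le C$.

The range $\delta^{-0.55}\le\ell\le\delta^{-0.6}$ provides a diverging number of disjoint bands $1/(T\ell)\le|k|\le T/\ell$. Choose $\ell$ so that all $I_p$ have $L^2$ mass $o(1)$ in its band, and let $A$ be convolution with $\eta_\ell$. We claim that

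$$\|A(I_pI_{p'})-(AI_p)(AI_{p'})\|_1=o(1)\qquad(p\ne p'). \tag{11}$$

Split each intensity into its parts below and above the band. There are three kinds of product.

- A low part changes by $o(1)$ in $L^2$ under translations of order $\ell$. So $A$ asymptotically preserves low parts and their products.
- A product of a low and a high part has no frequency below $1/\ell$, and $A$ annihilates it.
- The spectrum of $I_p$ lies within $4\kappa$ of the double cone of chord directions of arc $p$. Different cones are separated by a fixed angle, and $\kappa\ell\to0$. So $A$ also annihilates the product of two high parts.

This proves (11).

Let $M_j=A(Y_j^2)=\sum_{p\in j}AI_p$, and let $M_x=\sum_jM_j(x)$. In (10) we use (11), the bound $\langle I_p^2\rangle\ge\langle(AI_p)^2\rangle$, and

$$A\sqrt{I_1I_2I_3}\le\sqrt{A(I_1I_2)\,AI_3}.$$

With (4), this gives

$$\Bigl\langle\frac{y'^4}{12}+\frac{\beta y'^3}3\Bigr\rangle\ge\Bigl\langle\frac{M_x^2}4-\sum_j\Gamma(M_j)\Bigr\rangle-o(1). \tag{12}$$

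**Step 4: a quadratic lower bound.** Let $S_x$ be the sum of the $q$ largest $M_j(x)$, and let $D_x=M_x-S_x$. Monotonicity of $\Gamma(t)/t$ gives

$$\sum_j\Gamma(M_j)\le\Gamma(S_x)+q\Gamma(M_x/q).$$

Put $r_j(x)=1/q$ in the $q$ leading sectors. In all other sectors, let $r_j(x)$ maximize $f(r)-rD_x/2$ over $[1/q,q]$.

For large $q$, the continuous functions

$$\max_{1/q\le r\le q}\Bigl(f(r)-\frac{rD}2\Bigr)-\frac{aM}2+gU(D,S)-\frac S{2q}-gq\Gamma(M/q)$$

are uniformly coercive and increase to $e(D,S)$. Their minima therefore converge, also after subtraction of the bounded continuous function

$$\Delta(S)=\min\bigl\{1,\ \min_De(D,S)-e_*\bigr\}\ge0 .$$

Choose $q$ large, and then any $J$ for which $q(f(q)-f(1/q))/J$ is sufficiently small. We obtain, at every $x$,

$$-\frac{aM_x}2+g\Bigl[\frac{M_x^2}4+\frac{\mu_2M_x}2-\sum_j\Gamma(M_j)\Bigr]\ge\sum_j\Bigl(\frac{r_jM_j}2-\frac{f(r_j)}J\Bigr)+e_*+\Delta(S_x)-\varepsilon .$$

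Set $\rho_j=Ar_j$. Then $\langle r_jM_j\rangle=\langle\rho_jY_j^2\rangle$, and $\langle f(r_j)\rangle\le\langle f(\rho_j)\rangle$ by concavity. Attach each deleted cell to the preceding arc. Let $P_j$ project onto the modes in the range of $W$ whose directions belong to sector $j$. Then $\sum_j\|P_ju-Y_j\|_2^2=\|u-y'\|_2^2$.

For large $\nu$, we have $\|u-y'\|_2\le\varepsilon$, and (8), (9) and (12) give

$$H(u)\ge\tfrac12\langle u\Lambda_\rho u\rangle-\lambda\delta^{-2}\langle\xi u\rangle-\frac1J\sum_j\langle f(\rho_j)\rangle+e_*+\langle\Delta(S_x)\rangle-2\varepsilon, \tag{13}$$

where $\Lambda_\rho=\Lambda+\sum_jP_j\rho_jP_j$.

The functions $\rho_j$ take values in $[1/q,q]$ and have Lipschitz constants $O(\delta^{0.55})$. At a further cost of $\varepsilon$, we may take them from a deterministic net in the supremum norm. Including the choice of offset, this net has size

$$\exp O(L^2\delta^{1.1})=e^{o(\mathcal N)} .$$

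**Step 5: Gaussian integration.** The Golden–Thompson inequality [18] states that $\operatorname{tr}e^{E+F}\le\operatorname{tr}(e^Ee^F)$ for Hermitian matrices. Integrating it gives

$$\operatorname{tr}(\Lambda'+\rho)^{-1}\le\sum_k\langle(\Lambda'_k+\rho)^{-1}\rangle$$

for a nonnegative Fourier multiplier $\Lambda'$ and a positive function $\rho$. Take $\Lambda'=\Lambda$ on the range of $P_j$, and let $\Lambda'\to\infty$ elsewhere. The inverse of a compression of a positive matrix is bounded by the compression of its inverse. Hence, for $t\ge0$,

$$\operatorname{tr}(\Lambda_\rho+t)^{-1}\le\sum_j\sum_{k\in j}\langle(\Lambda_k+\rho_j+t)^{-1}\rangle .$$

Evaluate this at $t=0$, and also integrate it over $t$. By (3),

$$\frac{\operatorname{tr}\Lambda_\rho^{-1}}{\mathcal N}\le\frac1J\sum_j\langle\rho_j^{-1/2}\rangle+o(1),\qquad \frac1{2\mathcal N}\log\frac{\det\Lambda_\rho}{\det(\Lambda+1)}\ge\frac1J\sum_j\langle\rho_j^{1/2}\rangle-1-o(1).$$

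For independent, bounded, centered $\xi_i$, the Hanson–Wright inequality [19] states that

$$\mathbb P\bigl(|\xi\cdot E\xi-\mathbb E\,\xi\cdot E\xi|>t\bigr)\le2\exp\bigl(-c\min\{t^2/\operatorname{tr}E^2,\ t/\|E\|\}\bigr)$$

for symmetric $E$. For $E=\Lambda_\rho^{-1}$ we have $\|E\|\le q$ and $\operatorname{tr}E^2=O(\mathcal N)$. So, with high probability and simultaneously over the net,

$$\delta^{-4}\langle\xi\Lambda_\rho^{-1}\xi\rangle=\frac{b^2}{2\mathcal N}\operatorname{tr}\Lambda_\rho^{-1}+o(1).$$

This simultaneous estimate is needed because $\rho$ depends on $u$, and hence on the inputs.

The normalized Gaussian integral of the first two terms of (13) is therefore at most

$$\exp\Bigl(-\mathcal N\Bigl[\frac1J\sum_j\langle f(\rho_j)\rangle-1-o(1)\Bigr]\Bigr).$$

The terms in $f$ cancel against those in (13). Summing over the net, regular fields contribute at most $e^{-\mathcal N(e_*-1-4\varepsilon)}$. This proves the lower bound in probability. Together with (7) and the upper bound in expectation, it gives convergence in $L^1$. ∎

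Keeping the term $\Delta$ in the last estimate gives a further conclusion. Under $\mathbb E$, with probability tending to one,

$$u\text{ is regular and }\langle\Delta(S_x)\rangle\le5\varepsilon. \tag{14}$$

### Separating Temporal Fluctuations from the Mean Response

A tuning curve involves $\overline u$, whereas the free energy concerns instantaneous fields. A wandering pattern could be present in $u$ and absent from $\overline u$. The next result excludes this. Its starting point, integration by parts in a random field, is familiar from [20].

**Proposition 3.** *Let $\lambda=g=1$, and suppose that (5) has a unique minimizer $(D(r),S)$. Then*

$$R_i/\delta=s_i+\overline{u_i}+o(1)\ \text{ in mean square},\qquad \mathbb E\|\overline u-v_r\|_2^2\to S .$$

*Moreover, $\tilde u=u-\overline u$ converges locally in law to a Berry wave of variance $r^{-1/2}$, asymptotically independent of the POs.*

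*Proof.* The expected free energy is concave in $(a,\lambda,g)$. Its limit is differentiable because the minimizer is unique. The derivatives therefore converge:

$$\mathbb E\langle u^2\rangle\to M,\qquad \delta^{-2}\mathbb E\langle\xi u\rangle\to\frac{b^2}{2\sqrt r},\qquad \mathbb E\langle V(u+s)\rangle\to U(D,S)+\frac{\mu_4}{12}. \tag{15}$$

By (6), the variables $u_i^2$ are uniformly integrable. Thus $\delta^{-1}\tanh\delta(u_i+s_i)=u_i+s_i+o(1)$ in mean square, which is the first assertion.

Next we remove the tuning of one input. Put $h_j'=h_j-h_0$ and $\tau_j=\tanh(\varphi_j+h_0)$. Let a superscript $0$ denote the law with $h_j'=0$. Restoring $h_j'$ reweights this law by $1+\tau_j\tanh h_j'$. For an observable $F(\varphi)$, therefore,

$$\overline F=\overline F^{\,0}+\frac{\tanh h_j'\ \operatorname{Cov}^0(F,\tau_j)}{1+\overline{\tau_j}^{\,0}\tanh h_j'} .$$

The law marked $0$ does not depend on $\theta_j$, and the two laws have relative density $1+O(m)$. Hence, for any parameters with $m\to0$,

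$$\mathbb E[h_j'F]=\frac{m^2}2\,\mathbb E\operatorname{Cov}(F,\tau_j)+O\Bigl(m^3\sqrt{\mathbb EF^2\,\mathbb E\tau_j^2}\Bigr). \tag{16}$$

Write $G=G_r$ and $v=v_r$. Taking $F=u_j$ and $F=(Gu)_j$, and using (15), we get

$$\mathbb E\|\tilde u\|_2^2\to r^{-1/2},\qquad \mathbb E\langle v\overline u\rangle=\frac{b^2}2\mathbb E\langle\tilde uG\tilde u\rangle+o(1). \tag{17}$$

Let $\nabla H$ be the gradient relative to $\langle\cdot\,\cdot\rangle$ on the range of $W$. Integration by parts in $u$ gives

$$\mathbb E\langle\tilde u\,G\nabla H\rangle=\frac{\operatorname{tr}G}{\mathcal N},\qquad \mathbb E\|G\nabla H\|_2^2=\frac1{\mathcal N}\operatorname{tr}\bigl[G^2\bigl(\Lambda-a+\mathbb EV''(u_i+s_i)\bigr)\bigr].$$

By (6), (15) and Lemma 1, $\mathbb EV''-a\le M+\mu_2-a+o(1)=r+o(1)$. The second quantity is thus at most $r^{-1/2}+o(1)$. Expanding the square yields

$$\mathbb E\|\tilde u-G\nabla H\|_2^2\to0. \tag{18}$$

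In other words, the Cramér–Rao inequality is asymptotically an equality.

Substitute (18) into (17) and integrate by parts once more. This gives $\mathbb E\langle v\overline u\rangle\to Q(r)$. We also have $\mathbb E\|v\|_2^2\to Q(r)$ and $\mathbb E\|\overline u\|_2^2\to M-r^{-1/2}=Q(r)+S$. The second assertion follows.

Finally, let $F$ be a fixed linear combination of values of $\tilde u$ at neurons with converging positions. Let $c_F$ be the variance of that combination for a Berry wave of variance $r^{-1/2}$. For any uniformly bounded functions $\Psi$ of the POs, (18) and integration by parts give

$$\frac d{dt}\mathbb E[\Psi e^{itF}]=-t\,c_F\,\mathbb E[\Psi e^{itF}]+o(1),$$

locally uniformly in $t$. Solving this equation proves Gaussianity and independence. ∎

### Harmonics of Tuning Curves

The following observation holds for every network whose wiring is fixed independently of the POs.

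**Lemma 4.** *Let $d^2$ be the mean square error of the best approximation of $R_i(\theta)$ by an affine function of the inputs $h_j$. Then $d^2/4\le\mathcal H\le d^2$.*

*Proof.* Expand $R_i$ in the orthogonal functions $\prod_j\cos2l_j(\theta-\theta_j)$, with integers $l_j\ge0$. Different terms remain orthogonal under $\mathbb E$ after projection onto any harmonic in $\theta$. Each term distributes its power over the harmonics $e^{2il\theta}$ according to the law of $l=\sum_j\pm l_j$, with independent fair signs.

Affine terms have $|l|\le1$. A nonaffine term with one nonzero $l_j$ has $|l|\ge2$. If at least two $l_j$ are nonzero, condition on all but two of their signs. Two of the four possible sums differ by at least $4$, so $|l|\ge2$ with probability at least $1/4$. ∎

## Results

### Linear Tuning and Orientation Maps below the Threshold

**Theorem 1.** *Consider the critical regime (1) with $a<a_c(b,\beta)$. Let $r$ be the unique positive solution of*

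$$r+a=\beta^2+\frac{b^2}2+\frac1{\sqrt r}+\frac{b^2}{4r^{3/2}}. \tag{19}$$

1. *The linear prediction (2) satisfies $\mathbb E(R_i-R_i^{\rm lin})^2=o(m^2)$. In particular, $\mathcal H=o(m^2)$.*

2. *The empirical distribution of the selectivities $|z_i|/m$ converges in probability to the Rice law with density*
$$\frac t{\varsigma^2}\,e^{-(t^2+1)/(2\varsigma^2)}\,\mathrm I_0\Bigl(\frac t{\varsigma^2}\Bigr),\qquad \varsigma^2=\frac1{4r^{3/2}},$$
*where $\mathrm I_0$ is the modified Bessel function.*

3. *Let $Z(x)$ be the trigonometric interpolation of $Wz$, the tuning of the mean recurrent input. Then $z_i=me^{2i\theta_i}+Z(x_i)+o(m)$ in mean square. Moreover,*
$$Z/m\to\varsigma(\psi_1+i\psi_2)$$
*in law in $C^1$ on compact sets, with independent Berry waves $\psi_1,\psi_2$. The number of pinwheels (zeros of $Z$) in a disc, per squared wavelength $(2\pi)^2$, tends in probability to $\pi$ as first $n$ and then the radius tend to infinity.*

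*Proof.* Lemma 1 gives $S=0$, so part 1 follows from Proposition 3.

Integration over $\theta$ gives

$$z_i/m=e^{2i\theta_i}+\delta^{-2}\sum_j(G_r)_{ij}e^{2i\theta_j}+o(1).$$

By (3) and Lindeberg's theorem, the sum tends to a complex Gaussian with independent components of variance $\varsigma^2$, independent of $\theta_i$. For two uniformly chosen neurons, the covariance of these sums tends to zero in mean square, since the largest spectral weight tends to zero. The two limits are therefore independent. This proves part 2.

Every multiplier $|k|^pw(|k|)$ is bounded. After applying $W$, the error term consequently tends to zero in mean square together with all its derivatives. The filtered feedforward term and its derivatives have variance $O(1/n)$. Now (3) and Sobolev embedding give the stated representation and the $C^1$ convergence.

Almost surely, the limiting field has only nondegenerate zeros, and none on a given circle. The zero counts therefore converge in law. For the limiting field, the mean count is the area divided by $4\pi$ [12], and the variance is of smaller order than the squared area [21]. Multiplying the density by $(2\pi)^2$ gives $\pi$. ∎

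The gain in this theorem is $\zeta=1-(\mu_2+D)\delta^2+o(\delta^2)$. To this order, it is the slope of the transfer function averaged over feedforward, temporal and recurrent variability. It plays the role of the numerically determined stimulus gain in [4].

The width of the distribution is a collective effect. Keeping only one recurrent step would give $\varsigma^2=O(1/n)$ in this model. For comparison, numerical evaluation of (5) at $\beta=0$ and small $b$ gives $a_c\approx2.03$, with $\varsigma\approx1.67$ just below the threshold. The map then contributes more to a typical neuron's selectivity than its own input does.

### Frozen Patterns above the Threshold

**Theorem 2.** *Consider the critical regime (1) with $a>a_c(b,\beta)$, outside the at most countable exceptional set of Lemma 1. Let $(D(r),S)$ be the minimizer of (5).*

1. *The error of the linear prediction satisfies $\delta^{-2}\,\mathbb E(R_i-R_i^{\rm lin})^2\to S>0$.*

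2. *Fix $\theta$ and view the network from one neuron. Every subsequence has a further subsequence along which the finite-dimensional laws of $(R-h)/\delta$, under the random POs, converge to those of*
$$\sqrt{Q(r)}\,\psi+X .$$
*Here $X$ is a crystal of power $S$, with random direction and uniformly random translation. The wave $\psi$, the crystal $X$ and the neuron's own PO are independent. In particular, the single-neuron law converges along the full sequence.*

3. *Tuning curves are not asymptotically cosines: $\liminf\mathcal H/m^2>0$. No affine function of the inputs approximates $R_i$ with mean square error $o(m^2)$.*

*Proof.* Part 1 is Proposition 3.

**Local limit.** By (14) and uniform integrability, the spectral mass of $u$, and hence of $\overline u$, concentrates on the unit circle. Apply a fixed smooth Fourier cutoff equal to one near that circle. This changes all fields by $o(1)$ in mean square and makes their laws locally tight.

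Pass to a joint stationary limit

$$u=v+\tilde u+X,$$

where $X$ is the limit of $\overline u-v_r$. By Proposition 3, $\mathbb EX^2=S$, and $v,\tilde u$ are independent Berry waves of total variance $D$. Resampling one PO changes $\overline u$ and $v_r$ by $O(\delta)$ in mean square. The limiting fields are therefore independent of the input $s$ of the reference neuron.

**The residual has pure point spectrum.** Let $\mathfrak s$ be the spectral measure of $u$ in an ergodic component of the joint limit. We show that its atoms have expected total mass at least $S$.

Since $\Delta$ vanishes only at $S$, (14) gives $\langle S_x\rangle\ge S-\varepsilon'$ with high probability. Here and below, $\varepsilon'$ denotes a quantity tending to zero with $\varepsilon$, independently of $J$ and $\nu$.

For each offset in Step 3, choose smooth, even, compactly supported multipliers $0\le\Theta_j\le1$ with disjoint supports. Let $\Theta_j$ equal one near the arcs of sector $j$ and vanish beyond the adjacent gaps. Then $\Theta_jy'=Y_j$, and so $\sum_j\|\Theta_ju-Y_j\|_2^2\le\varepsilon^2$.

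Write $\operatorname{top}_q$ for the sum of the $q$ largest entries of a vector. This function is convex. For fixed $t$ we also have $\int|\eta_\ell*\eta_t-\eta_\ell|\to0$. Jensen's inequality therefore gives, with high probability,

$$\Bigl\langle\max_{\rm offsets}\operatorname{top}_q\bigl(\eta_t*(\Theta_ju)^2\bigr)_j\Bigr\rangle\ge S-\varepsilon' .$$

Take expectations and pass to the local limit, using uniform integrability. Then let $t\to\infty$. By the ergodic theorem, the entries become $\int\Theta_j^2\,d\mathfrak s$.

Thus the largest mass that $\mathfrak s$ gives to a union of $6q$ arcs of length $O(1/J)$ has expectation at least $S-\varepsilon'$. Letting $J\to\infty$ at fixed $q$, and then $\varepsilon\to0$, proves the claim about atoms.

The pair $(v,\tilde u)$ is mixing. It keeps its law in almost every ergodic component and has no spectral atoms there. All atoms of $u$ therefore come from $X$. Since $\mathbb EX^2=S$, they exhaust its power. In almost every component,

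$$X(x)=\sum_kc_ke^{ik\cdot x},$$

with $k$ ranging over a countable subset of the unit circle. A weakly mixing system is independent of a discrete-spectrum system in any stationary coupling [22]. Hence $X$ is independent of $(v,\tilde u)$.

**The residual is a crystal.** Let $\mathbb E'$ denote expectation in an ergodic component, and put $S'=\mathbb E'X^2$. The geometry used in (10) gives

$$\mathbb E'X^4=3S'^2-3\sum_k|c_k|^4 .$$

This identity also shows that the series converges in $L^4$. Only equilateral triples contribute to $\mathbb E'X^3$. By (4) and the strict superadditivity of $\Gamma$,

$$\mathbb E'\bigl[X^4/12+\beta X^3/3\bigr]\ge S'^2/4-\Gamma(S'),$$

with equality only for a crystal. Independence, Fatou's lemma and (15) now yield

$$\mathbb E\,U(D,S')\le\frac{\mathbb E(u+s)^4-\mu_4}{12}\le U(D,S).$$

Since $\mathbb ES'=S$, this says that $\mathbb E\,e(D,S')\le e_*$. Uniqueness of the minimizer forces $S'=S$ almost surely, and equality holds throughout. So $X$ is a crystal of power $S$. Stationarity makes its translation uniform. This proves part 2.

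**Higher harmonics.** Each coefficient in the best affine approximation of $\overline{u_i}$ by the $\xi_j$ is $O(\delta)$, by the resampling bound above. Every limit law of that approximation is thus Gaussian. But $\sqrt{Q(r)}\,\psi(0)+X(0)$ is not Gaussian, since $X(0)$ is bounded, nonconstant and independent of $\psi$. The approximation error cannot vanish along any subsequence. Lemma 4 gives part 3. ∎

### Networks at a Fixed Distance beyond the Instability

Freezing is not confined to the critical regime. The next result also covers sheets of fixed size and arbitrary baseline input.

**Theorem 3.** *Fix $\gamma$ and $h_0$, and let $n\to\infty$ with $L\ge1$, $m\to0$ and $m\sqrt n\to\infty$. Suppose that the uniform state is strictly unstable,*

$$\liminf\ \gamma\,\operatorname{sech}^2(h_0)\max_kw(|k|)>1 .$$

*Then $\liminf\mathcal H>0$. In particular, the modulation of output tuning curves does not vanish, although changing a neuron's own PO changes its response by only $O(m)$.*

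*Proof.* Changing any one PO changes the stationary density by a factor $1+O(m)$. This gives the last statement.

Since $\overline\varphi=WR$ and $|R_i|\le1$,

$$|\mathbb E[h_j'\varphi_j]|=|\mathbb E\langle R\,Wh'\rangle|\le\mathbb E\|Wh'\|_2\le Cm/\sqrt n .$$

Apply (16) with $F=\varphi_j$, whose second moment is bounded. Because $\tanh$ is increasing and $1$-Lipschitz,

$$\mathbb E\operatorname{Cov}(\tau_j,\tau_j)\le\mathbb E\operatorname{Cov}(\varphi_j,\tau_j)\le C/(m\sqrt n)+Cm\to0 .$$

Thus $\tanh(\varphi_j+h_j)-R_j\to0$ in mean square. Conditional independence given $\varphi$, together with $W_{jj}=O(1/n)$, gives

$$\mathbb E\langle\sigma W\sigma\rangle=\mathbb E\langle RWR\rangle+o(1).$$

Let $\mathcal Z'$ be the expectation of $e^{\sigma\cdot W\sigma/2}$ for uncoupled neurons with inputs $h$. Use a product trial law with means $\tanh h_0+t\cos(k\cdot x_i)$, where $k$ is the most unstable mode. For a small fixed $t$,

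$$N^{-1}\log\mathcal Z'\ge\tfrac14t^2\bigl(\gamma w(|k|)-\cosh^2h_0\bigr)-O(t^3)-o(1)\ge c>0 .$$

Convexity in the coupling strength gives $\overline{\langle\sigma W\sigma\rangle}\ge2c$. Since $W$ annihilates constants and has norm at most $\gamma$, the variance of $R_i$ over the POs stays bounded below.

Every limit law of $R_i$ is therefore bounded and nonconstant, and so is not Gaussian. Its best affine approximation is a constant plus a sum of independent terms of size $O(m)$, and has only Gaussian limits. Lemma 4 completes the proof. ∎

## Discussion

### Operating Regime of Linear Processing

In this model, stability of the uniform state is neither necessary nor sufficient for linear processing. At the inflection point of the transfer function ($\beta=0$), fluctuations reduce the gain, and Theorem 1 holds beyond the linear instability. Sufficiently far into the expansive part of the transfer function ($\beta$ large and negative), a pattern freezes while the uniform state is still linearly stable.

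Both displacements are of order $n^{-2/3}$ in the coupling, so the criterion of [4] locates the transition correctly to leading order. On this finer scale, the error of the linear theory jumps from zero to a positive value.

### Distribution of Orientation Selectivity

The quenched randomness of input POs has two distinct effects. Below the threshold it is filtered into a smooth Gaussian map, which gives the Rice distribution its width and has pinwheel density $\pi$. Above the threshold it also pins the entire periodic component of the activity. This resembles the stimulus-selected bumps observed in [4]. On both sides, the connectivity profile enters the limiting single-neuron laws only through the scale $\delta$.

### Future Directions

The proofs use symmetric coupling with a nonnegative spectrum and infinite observation time. Separate excitatory and inhibitory populations with random directed wiring remain to be treated, as does the time needed to reach the stationary state. The jump is established in the limit $n\to\infty$. At finite density, quenched disorder is expected to round it [23].

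Above the threshold we have found the law of the response to each stimulus, but not the joint law of the crystals selected by different stimuli. The distribution of F2 components in that phase therefore remains open.

## References

1. Kaschube M, et al. (2010) Universality in the evolution of orientation columns in the visual cortex. Science 330: 1113.
2. Ben-Yishai R, Lev Bar-Or R, Sompolinsky H (1995) Theory of orientation tuning in visual cortex. PNAS 92: 3844.
3. Hansel D, van Vreeswijk C (2012) The mechanism of orientation selectivity in primary visual cortex without a functional map. J Neurosci 32: 4049.
4. Sadeh S, Rotter S (2014) Distribution of orientation selectivity in recurrent networks of spiking neurons with different random topologies. arXiv:1406.0139.
5. Brazovskii SA (1975) Phase transition of an isotropic system to a nonuniform state. Sov Phys JETP 41: 85.
6. Hohenberg PC, Swift JB (1995) Metastability in fluctuation-driven first-order transitions: nucleation of lamellar phases. Phys Rev E 52: 1828.
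7. Fredrickson GH, Helfand E (1987) Fluctuation effects in the theory of microphase separation in block copolymers. J Chem Phys 87: 697.
8. Imry Y, Ma S (1975) Random-field instability of the ordered state of continuous symmetry. Phys Rev Lett 35: 1399.
9. O'Brien MC, Fradkin E (2023) An exactly solvable model of randomly pinned charge density waves in two dimensions. arXiv:2309.10030.
10. Rojer AS, Schwartz EL (1990) Cat and monkey cortical columnar patterns modeled by bandpass-filtered 2D white noise. Biol Cybern 62: 381.
11. Wolf F, Geisel T (1998) Spontaneous pinwheel annihilation during visual development. Nature 395: 73.
12. Berry MV, Dennis MR (2000) Phase singularities in isotropic random waves. Proc R Soc A 456: 2059.
13. Ernst UA, Pawelzik KR, Sahar-Pikielny C, Tsodyks MV (2001) Intracortical origin of visual maps. Nat Neurosci 4: 431.
14. Wolf F, Schmidt KE, Keil W. Robustness of pinwheel stabilization by long-range interactions. arXiv:2612.45576.
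15. Borell C (1975) The Brunn–Minkowski inequality in Gauss space. Invent Math 30: 207.
16. Rudin W (1962) Fourier Analysis on Groups. Interscience.
17. Zygmund A (1974) On Fourier coefficients and transforms of functions of two variables. Studia Math 50: 189.
18. Golden S (1965) Phys Rev 137: B1127; Thompson CJ (1965) J Math Phys 6: 1812.
19. Rudelson M, Vershynin R (2013) Hanson–Wright inequality and sub-gaussian concentration. Electron Commun Probab 18: 82.
20. Schwartz M, Soffer A (1985) Exact inequality for random systems: application to random fields. Phys Rev Lett 55: 2499.
21. Nourdin I, Peccati G, Rossi M (2019) Nodal statistics of planar random waves. Commun Math Phys 369: 99.
22. Furstenberg H (1967) Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. Math Syst Theory 1: 1.
23. Aizenman M, Wehr J (1990) Rounding effects of quenched randomness on first-order phase transitions. Commun Math Phys 130: 489.
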